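\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{aparts}
 {\begin{enumerate}[label=\theassumption.\arabic*,ref=\theassumption.\arabic*,leftmargin=2.7em]}
 {\end{enumerate}}
\def\P{\mathbb P}
\def\E{\mathbb E}
\newcommand{\bS}{\mathbb S}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bM}{\mathbb M}
\newcommand{\bD}{\mathbb D}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\be}{\boldsymbol e}
\newcommand{\ind}{\mathrm I}
\newcommand{\id}{\mathrm{id}}
\newcommand{\toP}{\overset{\P}{\longrightarrow}}

\begin{document}
\title{Multivariate extremes under random censoring\\ with estimated margins}
\author{Claude}
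\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The directional Kaplan--Meier estimator of Bladt (2026) recovers the joint upper tail of a randomly right-censored vector once the margins are standardized. Its limit theory has so far required the error in an estimated marginal standardization to be negligible. We obtain a uniform first-order expansion without this requirement, in every dimension and under weaker conditions on the laws. Although an estimated standardization alters times and censoring indicators along the whole ray, to first order it only moves the point at which the joint tail is evaluated. For the marginal Kaplan--Meier standardization this identifies the additional term in the limit and covers asymptotic independence, which answers two questions left open by Bladt. Half-sampling gives valid inference in the Gaussian cases. For general standardizations we also find the exact uniform accuracy that guarantees negligibility: the logarithmic factor in the known condition can be removed, and the resulting condition is sharp.
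\end{abstract}

\section{Introduction}

Insurers and engineers often need the probability that several quantities are extreme together, while the largest values are recorded only up to a cap or to the end of follow-up. Tail dependence is defined after the margins have been put on a common scale, and that scale has to be learned from the same censored sample. An assessment of the estimation error must account for both steps.

For complete data the effect of estimating the margins is well understood. Under asymptotic dependence, ranks add one term per coordinate to the limit of the empirical tail copula \citep{DH98,BD13}; nondifferentiable dependence functions are treated by \citet{BSV14}. Under asymptotic independence, in the sense of \citet{LT96}, ranks add nothing \citep{DDFH04,LEV21}.

For a vector $X$ censored componentwise by an independent vector $C$, \citet{B26} reduces the data along each ray to a univariate censored sample and applies the product limit. Let $r_n^2$ be the expected number of observations that are extreme in every coordinate, and let $\eta_n$ bound the relative error of the estimated standardization. Theorem~2 of that paper gives a Gaussian limit at the rate $r_n$, under a radial Lipschitz condition and the requirement
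\begin{align}
 r_n\eta_n\log(n/r_n^2)\longrightarrow0. \label{old}
\end{align}
For the marginal Kaplan--Meier standardization, \eqref{old} fails when $X$ and $C$ are both asymptotically dependent. A basic example is a pair of tail-dependent lifetimes with equal margins and a common end of follow-up. An additional process $\bM$ is then expected in the limit. Section~6 of that paper leaves open the identification of $\bM$, and also the extension to asymptotically independent $X$.

\citet{N26a} has since extended the theory with known multiplicative thresholds to weighted norms on unbounded cones, assuming only joint-tail regular variation, which allows asymptotic independence. Estimated thresholds are admitted there when their relative error is $o_\P(1/r_n)$. \citet{N26b} allows one common order-statistic threshold and leaves estimated marginal standardizations aside. Neither paper treats the Kaplan--Meier standardization.

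Our starting point is that distorting the coordinates bends the ray into a monotone path. The population hazard accumulated along such a path depends only on its endpoint. For deterministic paths in the plane this fact underlies the estimators of \citet{CF82} and \citet{DRW16}. It implies that the shifts of the times and the flips of the indicators, which \citet{B26} bounds separately, cancel in the mean apart from a displacement of the endpoint. The difficulty is that our path depends on the data, and the sets cut out by monotone paths are too numerous for a uniform central limit theorem \citep{D82}. We control them by a chaining bound localized to a thin tube around the ray.

The paper makes three contributions. First, Theorem~\ref{thm:main} expands the estimator when the standardization error is of order $1/r_n$. It contains Theorem~2 of \citet{B26} and replaces \eqref{old} by $r_n\eta_n\to0$, which Proposition~\ref{prop:sharp} shows to be sharp. Second, Theorem~\ref{thm:KM} gives the limit under the Kaplan--Meier standardization, with $\bM$ and all covariances explicit. It needs no radial condition and no relation between joint and marginal censoring, and it allows asymptotic independence. Third, Proposition~\ref{prop:half} shows that half-sampling reproduces the Gaussian limit whether or not $\bM$ vanishes.

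Section~\ref{sec:setup} defines the estimator and lists the conditions. The results are in Section~\ref{sec:main}, and Section~\ref{sec:disc} describes what remains open. The proofs follow in Sections~\ref{sec:stab}--\ref{sec:KMproof}.

\section{Setup, estimator, and conditions}\label{sec:setup}

Let $X\in(0,\infty)^d$ and $C\in(0,\infty]^d$ be independent, with $d\ge2$. The value $C^{(j)}=\infty$ allows for uncensored coordinates. From $n$ independent copies we observe $Z_i^{(j)}=X_i^{(j)}\wedge C_i^{(j)}$ and $\delta_i^{(j)}=\ind\{X_i^{(j)}\le C_i^{(j)}\}$. Inequalities, minima and maxima of vectors are componentwise, $\one$ is the vector of ones, and $\be_j$ is the $j$th unit vector. Fix $L>1$ and put $K=[1,L]^d$ and $K^+=[1/2,2L]^d$.

\subsection{The estimator}

A standardization consists of deterministic nondecreasing maps $\psi_{j,n}:(0,\infty]\to(0,\infty]$ with $\psi_{j,n}(\infty)=\infty$. Each is continuous and strictly increasing where finite, and is almost surely finite at $X^{(j)}$. Write $U_j=\psi_{j,n}(X^{(j)})$ and $V_j=\psi_{j,n}(C^{(j)})$, and for $x\in[0,\infty)^d$ set
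\begin{gather*}
 p_n(x)=\P(U>x),\qquad c_n(x)=\P(V>x),\qquad h_n=p_nc_n,\\
 H_n=h_n/h_n(\one),\qquad r_n^2=nh_n(\one).
\end{gather*}
As in \citet{B26}, the estimate $\widehat\psi_{j,n}$ of $\psi_{j,n}$ is nondecreasing, and injective on the uncensored observations of coordinate $j$. For $q\in K$ let
\[
 \widehat W_i(q)=\min_j\widehat\psi_{j,n}(Z_i^{(j)})/q_j,
\]
and let $\widehat\Delta_i(q)$ be one if an uncensored coordinate attains this minimum and zero otherwise. Denote by $\widehat p_n(q)$ the Kaplan--Meier survival function of the pairs $(\widehat W_i(q),\widehat\Delta_i(q))$ at time one. The estimator is
\[
 \widehat F_n^\circ(q)=\widehat p_n(q)/\widehat p_n(\one),
\]
read as zero if the denominator vanishes.

Write $\widehat\psi_{j,n}=\varphi_{j,n}\circ\psi_{j,n}$, with $\varphi_{j,n}$ nondecreasing and continued linearly to the origin below the range of $\psi_{j,n}$. The logarithmic error and the displaced endpoint $\widehat q$ are given by
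\[
 \ell_{j,n}(s)=\log\frac{\varphi_{j,n}(s)}s,\qquad
 \|\ell_n\|=\max_j\sup_{0<s\le2L}|\ell_{j,n}(s)|,\qquad
 \widehat q_j=\sup\{s:\varphi_{j,n}(s)\le q_j\}.
\]

\subsection{Regularity conditions}

\begin{assumption}[Standardized tails]\label{A}\leavevmode
\begin{aparts}
\item\label{a:cont} No coordinate of $U$ or $V$ has an atom in $(0,\infty)$.
\item\label{a:lim} Locally uniformly on $(0,\infty)^d$, $p_n/p_n(\one)\to F^\circ$ and $c_n/c_n(\one)\to G^\circ$, with continuous and positive limits.
\item\label{a:rate} $r_n\to\infty$.
\item\label{a:doub} For some $B$ and all large $n$, $h_n(v\one/2)\le Bh_n(v\one)$ for $0<v\le1$.
\end{aparts}
\end{assumption}

\begin{assumption}[Standardization error]\leavevmode
\begin{aparts}
\item\label{a:cons} $\|\ell_n\|\to0$ in probability.
\item\label{a:tight} $r_n\|\ell_n\|=O_\P(1)$, and for every $j$ and all $\tau,\varepsilon\in(0,1)$,
\[
 \lim_{\eta\downarrow0}\limsup_{n\to\infty}
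 \P\Bigl(\sup_{s,t\in[\tau,2L],\ |s-t|\le\eta}r_n|\ell_{j,n}(s)-\ell_{j,n}(t)|>\varepsilon\Bigr)=0.
\]
\end{aparts}
\end{assumption}

\begin{assumption}[Conditions for weak convergence]\label{W}\leavevmode
\begin{aparts}
\item\label{a:div} $F^\circ(v\one)G^\circ(v\one)\to\infty$ as $v\downarrow0$.
\item\label{a:mod} There are $B,b\ge0$ and $0\le\epsilon_n\to0$ such that, for all large $n$,
\[
 1-\frac{p_n(e^\eta vq)}{p_n(vq)}\le BH_n(v\one)^b\Bigl(\eta+\frac{\epsilon_n}{r_n}\Bigr),
 \qquad q\in K^+,\ 0<v\le1,\ 0\le\eta\le1.
\]
\item\label{a:bias} $r_n\sup_{q\in K^+}|p_n(q)/p_n(\one)-F^\circ(q)|\to0$.
\end{aparts}
\end{assumption}

\begin{remark}\label{rem:compare}
The hypotheses of Theorem~2 of \citet{B26} imply all these conditions. The radial condition there is $h_n(vq)\le A^\rho h_n(Avq)$ for $A\geq1$, on a range containing ours. It gives Assumption~\ref{a:doub}. As $c_n$ is monotone, it also gives Assumption~\ref{a:mod} with $b=\epsilon_n=0$. Finally, $n/r_n^2\to\infty$ under Assumption~\ref{a:div}, so \eqref{old} gives $r_n\|\ell_n\|\to0$ in probability.
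\end{remark}

\section{Main results}\label{sec:main}

\subsection{Large sample behaviour}

Consistency requires no rate for the standardization and no Lipschitz condition.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{A} and~\ref{a:cons},
\[
 \sup_{q\in K}|\log\widehat p_n(q)-\log p_n(\widehat q)|=O_\P\Bigl(\frac{\log r_n}{r_n}\Bigr)
 \qquad\text{and}\qquad
 \sup_{q\in K}|\widehat F_n^\circ(q)-F^\circ(q)|\toP0 .
\]
\end{theorem}

The weak limit is built from a single process, indexed by points that may have zero coordinates. For $x\in[0,\infty)^d\setminus\{0\}$ with $h_n(x)>0$, put
\begin{align}
 \chi_n(x)=\int_{(0,1]}\frac{\ind\{V\ge ux\}}{c_n(ux)}\;d_u\frac{\ind\{U>ux\}}{p_n(ux)},
 \qquad \bS_n(x)=\frac{r_n}n\sum_{i=1}^n\chi_{n,i}(x), \label{score}
\end{align}
where $\chi_{n,i}$ is $\chi_n$ evaluated at the $i$th observation. This is the influence function of the logarithm of the product limit along the segment from $0$ to $x$. In particular, $x=s\be_j$ corresponds to the $j$th marginal product limit. The limiting covariance is
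\begin{align}
 \Sigma(x,y)=\lim_{\tau\downarrow0}\iint_{(\tau,1]^2}
 \frac{G^\circ(ux\vee vy)}{G^\circ(ux)G^\circ(vy)}\;
 d_u\,d_v\frac{F^\circ(ux\vee vy)}{F^\circ(ux)F^\circ(vy)} . \label{Sigma}
\end{align}
The existence of the Stieltjes integral and of the limit is shown in the proof. The effect of the standardization is described by
\[
 \bM_n(q)=r_n\log\frac{F^\circ\bigl(q_1e^{-\ell_{1,n}(q_1)},\ldots,q_de^{-\ell_{d,n}(q_d)}\bigr)}{F^\circ(q)}.
\]
When $F^\circ$ is differentiable we write $w_j(q)=-q_j\,\partial_j\log F^\circ(q)$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{A}, \ref{a:tight}, \ref{a:div} and~\ref{a:mod} hold. Then $\bS_n\leadsto\bS$ in $\ell^\infty(K)$, where $\bS$ is a centered Gaussian process with continuous paths and covariance \eqref{Sigma}, and
\begin{align}
 \sup_{q\in K}\bigl|r_n\{\log\widehat p_n(q)-\log p_n(\widehat q)\}-\bS_n(q)\bigr|\toP0 . \label{exp1}
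\end{align}
If Assumption~\ref{a:bias} also holds, then uniformly on $K$,
\begin{align}
 r_n\{\widehat F_n^\circ-F^\circ\}=F^\circ\{\bS_n-\bS_n(\one)+\bM_n-\bM_n(\one)\}+o_\P(1), \label{exp2}
\end{align}
and with $\mathbb G=\bS-\bS(\one)$ the following hold in $\ell^\infty(K)$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $r_n\ell_{j,n}\to0$ in probability uniformly on $[1,L]$ for all $j$, then $r_n\{\widehat F_n^\circ-F^\circ\}\leadsto F^\circ\mathbb G$.
\item If $F^\circ$ is continuously differentiable and $(r_n\ell_{j,n})_j\leadsto(\mathbb L_j)_j$ in $\ell^\infty([1,L])^d$, jointly with $\bS_n$, then
\begin{align}
 r_n\{\widehat F_n^\circ-F^\circ\}\leadsto F^\circ\{\mathbb G+\bM-\bM(\one)\} \label{limit}
\end{align}
with $\bM(q)=\sum_jw_j(q)\mathbb L_j(q_j)$.
\end{enumerate}
\end{theorem}

By Remark~\ref{rem:compare}, part (i) contains Theorem~2 of \citet{B26}, and it shows that $r_n\|\ell_n\|\to0$ suffices. The next result shows that a bound $\|\ell_n\|\le\varepsilon/r_n$ does not suffice for any fixed $\varepsilon>0$. It also shows that the equicontinuity in Assumption~\ref{a:tight} cannot be omitted.

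\begin{proposition}\label{prop:sharp}
Let $d=L=2$, let the four coordinates of $(X,C)$ be independent standard Pareto variables, and let $\psi_{j,n}(x)=x/u_n$ with $u_n\to\infty$ and $n/u_n^4\to\infty$. Then Assumptions~\ref{A} and~\ref{W} hold. There is $c>0$ such that, for every small $\varepsilon>0$, some continuous and strictly increasing data-dependent standardization has $\|\ell_n\|\le\varepsilon/r_n$, has $\ell_{j,n}=0$ outside $[5/4,7/4]$, and satisfies
\[
 \P\bigl(r_n\{\log\widehat F_n^\circ(2,2)-\log\widetilde F_n^\circ(2,2)\}\ge c\varepsilon\bigr)\longrightarrow1 .
\]
Here $\widetilde F_n^\circ$ is the estimator computed with the true standardization. Since $\bM_n(2,2)=\bM_n(\one)=0$, both \eqref{exp2} and convergence to $F^\circ\mathbb G$ fail.
\end{proposition}

\subsection{The Kaplan--Meier standardization}

Let $\overline F_j$ be the survival function of $X^{(j)}$ and $\widehat{\overline F}_{j,n}$ its Kaplan--Meier estimator. Take
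\[
 \psi_{j,n}=\frac{k/n}{\overline F_j},\qquad \widehat\psi_{j,n}=\frac{k/n}{\widehat{\overline F}_{j,n}} .
\]
Let $\bar p$ and $\bar c$ be the joint survival functions of $(1/\overline F_j(X^{(j)}))_j$ and $(1/\overline F_j(C^{(j)}))_j$, and let $\bar h=\bar p\,\bar c$. Thus $p_n(x)=\bar p(nx/k)$ and $c_n(x)=\bar c(nx/k)$. The margins that can affect the limit are those in
\[
 J=\bigl\{j:\ \limsup_{y\to\infty}\bar h(y\one)/\bar h(y\be_j)>0\bigr\}.
\]
The ratio is the probability that all observed coordinates are extreme, given that the $j$th is.

\begin{assumption}[Kaplan--Meier standardization]\leavevmode
\begin{aparts}
\item\label{k:cont} Each $\overline F_j$ is continuous, and strictly decreasing where it is positive. No $C^{(j)}$ has an atom in $(0,\infty)$.
\item\label{k:rv} For $x\in(0,\infty)^d$, the ratios $\bar p(yx)/\bar p(y\one)$ and $\bar c(yx)/\bar c(y\one)$ have positive finite limits $F^\circ(x)$ and $G^\circ(x)$ as $y\to\infty$. Moreover $k/n\to0$ and $r_n\to\infty$.
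\item\label{k:bias} One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\liminf_{y\to\infty}y\,\bar p(y\one)>0$, and Assumption~\ref{a:bias} holds.
\item Locally uniformly in $x\in(0,\infty)^d$, $\bar p(yx)/\bar p(y\one)=F^\circ(x)+O(a(y))$, where $a$ is regularly varying or zero, $a(y)\to0$, and $r_na(n/k)\to0$.
\end{enumerate}
\item\label{k:face} The limits in~\ref{k:rv} also exist and are finite at $x=s\be_j\vee t\be_l$, for $j,l\in J$ and $s,t>0$.
\end{aparts}
\end{assumption}

\begin{theorem}\label{thm:KM}
Under Assumptions~\ref{k:cont} and~\ref{k:rv}, the conclusions of Theorem~\ref{thm:cons} hold. If Assumption~\ref{k:bias} holds as well, then so do \eqref{exp1}, \eqref{exp2} and the following.
\begin{enumerate}[label=\rm(\roman*)]
\item If $J$ is empty, then $r_n\{\widehat F_n^\circ-F^\circ\}\leadsto F^\circ\mathbb G$ in $\ell^\infty(K)$. This is the case under asymptotic independence, $y\,\bar p(y\one)\to0$, whatever the dependence within $C$.
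\item Under Assumption~\ref{k:face}, $\bS$ extends to a centered Gaussian process on $K\cup\{s\be_j:s\in[1,L],\,j\in J\}$ with covariance \eqref{Sigma}. If in addition $F^\circ$ is continuously differentiable on $(0,\infty)^d$, then \eqref{limit} holds in $\ell^\infty(K)$ with
\begin{align}
 \bM(q)=-\sum_{j\in J}w_j(q)\,\bS(q_j\be_j). \label{M}
\end{align}
\item Under Assumption~\ref{k:face} and without differentiability, \eqref{limit} holds for finite-dimensional distributions with
\[
 \bM(q)=\lim_{t\downarrow0}\frac1t\log
 \frac{F^\circ\bigl(q_1e^{t\bS(q_1\be_1)},\ldots,q_de^{t\bS(q_d\be_d)}\bigr)}{F^\circ(q)},
\]
where $\bS(s\be_j)=0$ for $j\notin J$.
\end{enumerate}
\end{theorem}

\begin{remark}
The explicit limit in Corollary~S4 of \citet{B26} requires asymptotic dependence of $X$, regular variation of each censoring margin, a radial Lipschitz condition, $r_n/\log(n/k)\to\infty$, and a joint censoring index exceeding every marginal one. None of these is needed here. Assumption~\ref{k:face} only serves to make the covariances converge, and for $d=2$ it adds only the limits at $\be_j$, $j\in J$. Without censoring, \eqref{M} is the classical rank correction.
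\end{remark}

\begin{remark}
The term $\bM$ does change the variance. Let $d=2$, and let $X$ have equal margins and a symmetric, twice continuously differentiable tail copula $R$ with $\lambda=R(1,1)>0$. Let one variable censor both coordinates, so that $G^\circ(x)=(x_1\vee x_2)^{-\beta}$. For $t\in(1,L]$ put
\[
 \sigma^2=\int_1^tu^\beta\,du,\qquad
 \iota=\iint_{1<u<v\le t}u^\beta\,\partial_1\partial_2R(u,v)\,du\,dv\ \ge0 .
\]
The covariance of $\bS(tx)-\bS(x)$ and $\bS(ty)-\bS(y)$ is the integral in \eqref{Sigma} taken over $(1,t]^2$. For $(x,y)=(\one,\one)$, $(\be_1,\be_1)$, $(\one,\be_1)$, $(\be_1,\be_2)$, the integrators are $u\wedge v$, $\lambda(u\wedge v)$, $R(u\wedge v,v)$, $\lambda R(u,v)$. The covariances are therefore $\sigma^2$, $\lambda\sigma^2$, $\lambda\sigma^2/2+\iota$, $2\lambda\iota$. Since $w_1=w_2=1/2$ on the diagonal,
\[
 \operatorname{Var}\{\mathbb G(t\one)+\bM(t\one)-\bM(\one)\}=(1-\lambda/2)(\sigma^2-2\iota)
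 <\sigma^2=\operatorname{Var}\mathbb G(t\one).
\]
\end{remark}

\subsection{Inference}

In applications $J$ is unknown. Let $\widehat F_n^*$ be the estimator recomputed, marginal Kaplan--Meier estimators included, from a uniformly drawn subset of $\lfloor n/2\rfloor$ observations, with the same tail fraction $k/n$. This is the half-sampling scheme studied for other statistics by \citet{W90}.

\begin{proposition}\label{prop:half}
Suppose that Assumptions~\ref{k:cont}--\ref{k:bias} hold, and that $J$ is empty or $F^\circ$ is continuously differentiable. For every bounded Lipschitz $f:\ell^\infty(K)\to\mathbb R$ for which the variables below are measurable,
\[
 \E\bigl[f\bigl(r_n\{\widehat F_n^*-\widehat F_n^\circ\}\bigr)\mid\text{\rm data}\bigr]
 -\E f\bigl(r_n\{\widehat F_n^\circ-F^\circ\}\bigr)\toP0 .
\]
\end{proposition}

Conditional quantiles of $|\widehat F_n^*(q)-\widehat F_n^\circ(q)|$, or of its supremum over $K$, therefore give asymptotically exact intervals and bands whenever the subsequential limit laws are nondegenerate. They require no estimate of $r_n$, of $J$ or of any derivative.

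\section{Discussion and outlook}\label{sec:disc}

By \eqref{exp1}, $\widehat p_n(q)$ estimates the joint tail at the estimated thresholds as accurately as if they had been fixed in advance. The term $\bM$ arises when these thresholds are read as the true marginal quantiles. Several questions remain.

\emph{Efficiency.} We do not settle the efficiency question of \citet{B26}. Since all monotone paths to $q$ have the same target, averaging over paths is a natural way to look for a smaller variance.

\emph{Unbounded direction sets.} Our results concern compact sets. It would be useful to combine them with the weighted theory of \citet{N26a}.

\emph{Remaining conditions.} Assumption~\ref{a:mod} is not needed for known thresholds under regular variation \citep{N26a}. We do not know whether \eqref{exp1} holds for the Kaplan--Meier standardization under Assumptions~\ref{k:cont} and~\ref{k:rv} alone. We have not studied finite-sample performance.

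\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bfseries Supplementary material}\end{center}

\section{The product limit under monotone distortion}\label{sec:stab}

\subsection{Preliminaries}

Statements are for large $n$, and probabilities and expectations are outer where necessary. Constants implied by $\lesssim$ do not depend on $n$, the direction, the distortion or the layer. For a set $A$ of values of $(U,V)$, let $\#A$ be the number of sample points in it, and put
\[
 \nu_n(A)=\frac{n\P(A)}{r_n^2},\qquad \widehat\nu_n(A)=\frac{\#A}{r_n^2},\qquad \bZ_n=r_n(\widehat\nu_n-\nu_n).
\]
When $A$ is random, it is held fixed in computing $\P(A)$.

\emph{Distortions.} Let $\Phi$ consist of the vectors $\varphi$ of nondecreasing maps with $\varphi_j(\infty)=\infty$ and $|\log\{\varphi_j(s)/s\}|\le1/2$ for $0<s<\infty$. If $\|\ell_n\|\le1/2$, then $\varphi_{j,n}(s)/q_j>1$ for $s\ge2L$. Replacing $\ell_{j,n}(s)$ by $\ell_{j,n}(2L)$ for $s>2L$ therefore changes neither $\widehat p_n$ nor $\widehat q$, and it preserves monotonicity and injectivity. We make this replacement, so that $\varphi_n=(\varphi_{j,n})_j\in\Phi$ with probability tending to one.

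For $\varphi\in\Phi$ and $q\in K$, let
\[
 T^\varphi=\min_j\varphi_j(U_j)/q_j,\qquad D^\varphi=\min_j\varphi_j(V_j)/q_j .
\]
The reduced time is $T^\varphi\wedge D^\varphi$. The reduced indicator $\Delta^\varphi$ is one exactly when some uncensored coordinate is, after scaling, no larger than every censored one. Hence
\begin{align}
 \{\Delta^\varphi=1\}=\bigcup_j\Bigl(\{U_j\le V_j\}\cap\bigcap_l\{\varphi_j(U_j)/q_j\le\varphi_l(V_l)/q_l\}\Bigr), \label{mark}
\end{align}
and in particular
\begin{align}
 \ind\{T^\varphi<D^\varphi\}\le\Delta^\varphi\le\ind\{T^\varphi\le D^\varphi\}. \label{sand}
\end{align}
The definition of $\Phi$ gives, for $v\ge0$,
\begin{align}
 \{U>2Lv\one\}\subset\{T^\varphi>v\}\subset\{T^\varphi\ge v\}\subset\{U>v\one/2\}, \label{incl}
\end{align}
and likewise for $V$ and $D^\varphi$. Define the risk sets, failure sets and envelopes
\begin{gather*}
 R^\varphi(v;q)=\{T^\varphi\wedge D^\varphi\ge v\},\qquad
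 A^\varphi(u,v;q)=\{\Delta^\varphi=1,\ u<T^\varphi\le v\},\\
 E(v)=\{U\wedge V>v\one/2\}.
\end{gather*}
Suppressing $q$, write
\[
 Y(v)=\nu_n(R^{\varphi_n}(v;q)),\qquad \mu((u,v])=\nu_n(A^{\varphi_n}(u,v;q)),
\]
and write $\widehat Y,\widehat\mu$ for the same quantities formed with $\widehat\nu_n$.

\emph{Layers.} We use the dyadic layering of \citet{B26}. Put $v_0=1$. For $m\ge1$ let $v_m$ be the largest $v\in[0,1]$ with $H_n(v\one)\ge2^m$, or zero if there is none, and stop at the first zero. The intervals $I_m=(v_m,v_{m-1}]$ partition $(0,1]$. By continuity, $H_n(v_m\one)\le2^m$ and $H_n(v_{m-1}\one)=2^{m-1}$. Let
\[
 E_m=E(v_m),\qquad E_m'=\{U\wedge V>2Lv_{m-1}\one\},\qquad N_m=2^mr_n^2 .
\]
By \eqref{incl}, $E_m'\subset R^\varphi(v;q)\subset E_m$ for $v\in I_m$. Assumptions~\ref{a:lim} and~\ref{a:doub} give
\begin{align}
 2^m\lesssim\nu_n(E_m')\le\nu_n(E_m)\lesssim2^m. \label{layer}
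\end{align}
Let $\Omega_n$ be the event that $\varphi_n\in\Phi$ and that, for all $m$, $\widehat\nu_n(E_m)\le2\nu_n(E_m)$ and $\widehat\nu_n(E_m')\ge\nu_n(E_m')/2$. Since $\sum_mN_m^{-1}\to0$, Chebyshev's inequality gives $\P(\Omega_n)\to1$.

\emph{Vapnik--Chervonenkis classes.} If $\mathcal V$ is a VC class of subsets of $E$, and $\P(A\mid E)\le\omega\le1$ for all $A\in\mathcal V$, then
\begin{align}
 \E\sup_{A\in\mathcal V}|\bZ_n(A)|\lesssim\{\nu_n(E)\,\omega\log(e/\omega)\}^{1/2}+r_n^{-1}\log(e/\omega), \label{VC}
\end{align}
with a constant depending only on the VC index. This is Theorem~2.1 of \citet{VW11} with envelope $\ind_E$, combined with Theorem~2.6.7 of \citet{VW96}. All risk sets are upper orthants in $U\wedge V$, so they form a VC class even when $\varphi$ varies. For a \emph{fixed} $\varphi$, the failure sets are Boolean combinations of boundedly many threshold sets of fixed functions of $(U,V)$. They form a VC class with index bounded in terms of $d$. The same is true of differences of such sets, and of the sets in \eqref{band} below. All these classes have jointly measurable Euclidean parametrizations.

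\subsection{Three lemmas}

The first lemma shows that the population hazard depends essentially only on the endpoint. Some care is needed because $\varphi_{j,n}$ may have jumps and flat pieces.

\begin{lemma}\label{lem:haz}
Under Assumptions~\ref{A} and~\ref{a:cons}, uniformly in $q\in K$,
\[
 -\log\widehat p_n(q)=\int_{(0,1]}\frac{d\widehat\mu}{\widehat Y}+O_\P(r_n^{-2}),\qquad
 -\log p_n(\widehat q)=\int_{(0,1]}\frac{d\mu}{Y}+O_\P(r_n^{-3/2}).
\]
\end{lemma}

\begin{proof}
Work on $\Omega_n$. By injectivity, at most $d$ failures share a time. At a time with $f$ failures and $y$ observations at risk,
\[
 0\le-\log(1-f/y)-f/y\le d\{1/(y-f)-1/y\}.
\]
The intervals $(y-f,y]$ for different failure times are disjoint and lie above $\#E_1'\gtrsim r_n^2$. Summing proves the first claim.

For the second, hold $\varphi=\varphi_n$ fixed. Then $T^\varphi$ and $D^\varphi$ are independent, and $\P(T^\varphi>1)=p_n(\widehat q)$ by Assumption~\ref{a:cont}. Let $\Lambda_T$ and $\Lambda_D$ be their hazard measures. By \eqref{sand},
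\[
 (1-\Lambda_D\{v\})\,\Lambda_T(dv)\le\mu(dv)/Y(v)\le\Lambda_T(dv).
\]
If the atoms of $\Lambda_T$ in $(0,1]$ are at most $1/2$, the product-integral formula gives
\[
 0\le-\log\P(T^\varphi>1)-\Lambda_T((0,1])\le\sum_{v\le1}\Lambda_T\{v\}^2 .
\]
By \eqref{incl} and \eqref{layer}, both $\Lambda_T(I_m)$ and $\Lambda_D(I_m)$ are at most $\nu_n(E_m)/\nu_n(E_m')\lesssim1$. The total error is thus $\lesssim\sum_m\sup_{v\in I_m}\Lambda_T\{v\}$. It suffices to show that, with probability tending to one,
\begin{align}
 \sup_{v\in I_m}\Lambda_T\{v\}\lesssim N_m^{-3/4}\qquad\text{for all $m$ and $q$.} \label{atoms}
\end{align}

For an interval $S\subset(0,2Lv_{m-1}]$ consider
\[
 Q_{j,m}(S)=\{U>v_m\one/2,\ U_j\in S,\ V>2Lv_{m-1}\one\}\subset E_m .
\]
Points of this set are uncensored in coordinate $j$. The measure $S\mapsto n\P(Q_{j,m}(S))$ has no atoms and has total mass $\lesssim N_m$. Cut $(0,2Lv_{m-1}]$ into consecutive cells of mass $N_m^{1/4}$ and one remainder of smaller mass. By Chernoff's bound, the probability that $Q_{j,m}(S)$ contains fewer than two sample points for some $j$, $m$ and full cell $S$ is
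\[
 \lesssim\sum_mN_m\exp(-N_m^{1/4}/8)\longrightarrow0 .
\]
Outside this event, injectivity prevents a level set of $\varphi_j$ from containing a full cell. A level set is an interval, so its mass is at most $2N_m^{1/4}$.

If $T^\varphi=v\in I_m$, then $U>v_m\one/2$ and some $U_j$ lies in the level set $\{\varphi_j=vq_j\}\subset(0,2Lv_{m-1}]$. By independence,
\[
 n\,\P(T^\varphi=v)\,c_n(2Lv_{m-1}\one)\le2dN_m^{1/4}.
\]
Since $\P(T^\varphi\ge v)\ge p_n(2Lv_{m-1}\one)$ and $n\P(E_m')\gtrsim N_m$, this gives \eqref{atoms}.
\end{proof}

The second lemma controls the failure sets when $\varphi$ varies. Call a Borel set $\{(U_j,V_l)\in M\}$ \emph{monotone} if membership in $M$ is preserved when the first coordinate decreases or the second increases. Let $\mathcal M$ be the class of Boolean combinations of at most $2(d^2+3d)$ monotone sets. By \eqref{mark}, $\mathcal M$ contains every failure set and every difference of two failure sets.

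\begin{lemma}\label{lem:mono}
Suppose Assumption~\ref{a:cont} holds. Let $E=E(v)$, $N=n\P(E)\ge1$ and $\omega>0$. Then
\[
 \E\sup\bigl\{|\bZ_n(A\cap E)|:A\in\mathcal M,\ \P(A\mid E)\le\omega\bigr\}
 \lesssim\nu_n(E)^{1/2}\log(2+\omega\sqrt N).
\]
\end{lemma}

\begin{proof}
We may take $\omega\le1$. All sets below are intersected with $E$. Given $E$, the variables $U_j$ and $V_l$ are independent. Cut $(0,\infty)$, for each of them, into $2^i$ intervals of conditional probability at most $2^{-i}$, and treat $V_l=\infty$ as an extra row. A monotone set splits at most one ordinary cell on each antidiagonal, and at most one cell of the extra row. It therefore lies between two monotone unions of cells that differ by conditional probability at most $3\cdot2^{-i}$. Such unions correspond to lattice paths, so there are $\exp\{O(2^i)\}$ of them.

Taking Boolean combinations, each $A\in\mathcal M$ has a bracket $A_i^-\subset A\subset A_i^+$, from a family of $\exp\{O(2^i)\}$ brackets, with $\P(A_i^+\setminus A_i^-\mid E)\lesssim2^{-i}$.

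For $\exp\{O(2^i)\}$ sets $S$ with $\P(S\mid E)\lesssim2^{-i}$, Bernstein's inequality gives
\begin{align}
 \E\max_S|\#S-n\P(S)|\lesssim(2^i\cdot N2^{-i})^{1/2}+2^i=\sqrt N+2^i ; \label{bern}
\end{align}
see Lemma~2.2.10 of \citet{VW96}. Put $i_1=\lceil\log_2\sqrt N\rceil$ and $i_0=i_1\wedge\lfloor\log_2(1/\omega)\rfloor$, and write
\[
 \ind_A=\ind_{A_{i_0}^-}+\sum_{i_0\le i<i_1}\bigl(\ind_{A_{i+1}^-\setminus A_i^-}-\ind_{A_i^-\setminus A_{i+1}^-}\bigr)+\ind_{A\setminus A_{i_1}^-}.
\]
The first set has conditional probability at most $\omega\le2^{-i_0}$. Thus \eqref{bern} bounds the first term, and each term of the sum, by $O(\sqrt N)$. With $S=A_{i_1}^+\setminus A_{i_1}^-$, the centered count of the last set is at most $|\#S-n\P(S)|+n\P(S)$ in absolute value. This also contributes $O(\sqrt N)$. Finally $i_1-i_0+1\lesssim\log(2+\omega\sqrt N)$ and $\sqrt N/r_n=\nu_n(E)^{1/2}$.
\end{proof}

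The third lemma adapts the near-tie bound of \citet[Lemma~S1]{B26} to curved paths. It uses no modulus of continuity for the censoring law.

\begin{lemma}\label{lem:tie}
Suppose Assumptions~\ref{A} and~\ref{a:mod} hold. Let $0\le z\le u<v\le1$ and $0<\eta\le1/8$. Let $\phi\in\Phi$ be continuous, with $\phi_j(e^{2t}s)\ge e^t\phi_j(s)$ for all $j$, $s>0$ and $t\ge0$. Define
\begin{align}
 \begin{aligned}
 B^\phi(u,v;q)=E(z)\cap\bigl(&\{|\log(T^\phi/u)|\le\eta\}\cup\{|\log(T^\phi/v)|\le\eta\}\\
 &\cup\{u<T^\phi\le v,\ |\log(T^\phi/D^\phi)|\le2\eta\}\bigr),
 \end{aligned} \label{band}
\end{align}
the first set of the union being empty if $u=0$. Then
\[
 \P\bigl(B^\phi(u,v;q)\mid E(z)\bigr)\lesssim H_n(z\one)^b(\eta+\epsilon_n/r_n).
\]
If $\varphi\in\Phi$ and $|\log(\varphi_j/\phi_j)|\le\eta$ on $(z/2,\infty)$ for all $j$, then
\[
 A^\varphi(u,v;q)\,\triangle\,A^\phi(u,v;q)\subset B^\phi(u,v;q).
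\]
\end{lemma}

\begin{proof}
Both failure sets lie in $E(z)$. There, passing from $\phi$ to $\varphi$ changes $T$ and $D$ by a factor at most $e^\eta$. Outside the first two sets of the union, the condition $u<T\le v$ is unaffected. If it holds, then outside the third set the strict order of $T$ and $D$ is unaffected, and by \eqref{sand} so is the indicator. This proves the inclusion.

Given $V$, the set \eqref{band} confines $T^\phi$ to at most three intervals $[t,te^{4\eta}]$ with $t>0$ and $ze^{-\eta}\le t\le1$. Put $x_j=\phi_j^{-1}(tq_j)$. Then $x/t\in K^+$ and $x\ge ze^{-5/8}\one\ge z\one/2$. By the growth condition on $\phi$ and Assumption~\ref{a:mod},
\[
 \P(t\le T^\phi\le te^{4\eta})\le p_n(x)-p_n(e^{8\eta}x)
 \le p_n(z\one/2)\,BH_n(z\one/2)^b(8\eta+\epsilon_n/r_n).
\]
Integrate over $\{V>z\one/2\}$, divide by $h_n(z\one/2)$, and use Assumption~\ref{a:doub}.
\end{proof}

\section{Proofs of the main results}

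\subsection{Proof of Theorem~\ref{thm:cons}}

For $I=(u,v]\subset(0,1]$ put
\begin{align}
 \bD_n(I;q)=r_n\int_I\Bigl(\frac{d\mu}Y-\frac{d\widehat\mu}{\widehat Y}\Bigr)
 =\int_I\frac{\bZ_n(R^{\varphi_n}(t;q))}{Y(t)}\,\frac{\widehat\mu(dt)}{\widehat Y(t)}
 -\int_I\frac{r_n(\widehat\mu-\mu)(dt)}{Y(t)} . \label{D}
\end{align}
By Lemma~\ref{lem:haz}, uniformly in $q$,
\begin{align}
 r_n\{\log\widehat p_n(q)-\log p_n(\widehat q)\}=\bD_n((0,1];q)+o_\P(1). \label{red}
\end{align}
By Fubini's theorem the last integral in \eqref{D} equals
\begin{align}
 \frac{\bZ_n(A^{\varphi_n}(u,v;q))}{Y(u+)}+\int_{(u,v)}\bZ_n(A^{\varphi_n}(t,v;q))\,d(1/Y)(t). \label{parts}
\end{align}
Let $\bS_n(I;x)$ be \eqref{score} with the integral restricted to $I$. Expanding the differential in \eqref{score} shows that $\bS_n(I;q)$ is the right-hand side of \eqref{D}, with $\varphi_n$ replaced by the identity and $d\widehat\mu/\widehat Y$ replaced by $d\mu/Y$.

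Let $\Gamma_m$ be the supremum of $|\bZ_n(A^{\varphi_n}(u,v;q))|$ over $q\in K$ and $(u,v]\subset I_m$. Let $\Theta_m$ be the supremum of $|\bZ_n|$ over the corresponding sets $A^{\id}(u,v;q)$ and over all upper orthants in $U\wedge V$ contained in $E_m$. On $\Omega_n$, throughout $I_m$, the function $1/Y$ is nondecreasing and $\lesssim2^{-m}$. The hazard integrals over $I_m$ are bounded, by \eqref{layer}. Hence, for $I\subset I_m$,
\begin{align}
 |\bD_n(I;q)|\lesssim2^{-m}(\Theta_m+\Gamma_m),\qquad |\bS_n(I;q)|\lesssim2^{-m}\Theta_m . \label{Dlayer}
\end{align}
By \eqref{VC}, $\E\Theta_m\lesssim2^{m/2}$. By Lemma~\ref{lem:mono} with $\omega=1$, $\E[\Gamma_m\ind_{\Omega_n}]\lesssim2^{m/2}(m+\log r_n)$. Summing over $m$ in \eqref{red} proves the first assertion.

For $s<\widehat q_j<s'$ we have $\varphi_{j,n}(s)\le q_j<\varphi_{j,n}(s')$. Therefore
\begin{align}
 \ell_{j,n}(\widehat q_j-)\le\log(q_j/\widehat q_j)\le\ell_{j,n}(\widehat q_j+). \label{end}
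\end{align}
Thus $\widehat q-q\to0$ uniformly in probability, and Assumption~\ref{a:lim} gives the second assertion.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Plan.} Step~1 shows that times below a small $\tau$ are negligible. Steps~2--4 compare $\bD_n$ with $\bS_n$ above $\tau$. Step~5 identifies the Gaussian limit, and Step~6 accounts for the endpoint.

\medskip
\textit{Step 1: the interval $(0,\tau]$.}
Fix $M$ and let $\Omega_{n,M}=\Omega_n\cap\{r_n\|\ell_n\|\le M\}$. Apply Lemma~\ref{lem:tie} with $\phi=\id$, $z=v_m$ and $\eta=M/r_n$. On $\Omega_{n,M}$, for times in the $m$th layer, the sets $A^{\varphi_n}\setminus A^{\id}$ and $A^{\id}\setminus A^{\varphi_n}$ have conditional probability $\lesssim(M+1)2^{bm}/r_n$ given $E_m$. They belong to $\mathcal M$. Since $n\P(E_m)\lesssim2^mr_n^2$, the factor $r_n$ cancels inside the logarithm of Lemma~\ref{lem:mono}, and
\[
 \E[\Gamma_m\ind_{\Omega_{n,M}}]\lesssim2^{m/2}\{m+\log(2+M)\}.
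\]
A layer that meets $(0,\tau]$ has $2^m\ge H_n(\tau\one)$. Sum \eqref{Dlayer} over these layers, and use Markov's inequality and Assumption~\ref{a:div}. As $M$ is arbitrary, we obtain for every $\varepsilon>0$
\begin{align}
 \lim_{\tau\downarrow0}\limsup_{n\to\infty}
 \P\Bigl(\sup_{q\in K}\bigl\{|\bD_n((0,\tau];q)|+|\bS_n((0,\tau];q)|\bigr\}>\varepsilon\Bigr)=0. \label{low}
\end{align}

\textit{Step 2: the undistorted sets.}
Fix $\tau\in(0,1)$. On $[\tau,1]\times K$ put
\[
 f_0(t;q)=\bZ_n(R^{\id}(t;q)),\qquad f_1(t;q)=\bZ_n(A^{\id}(t,1;q)),
\]
and let $\widehat f_0,\widehat f_1$ be the same processes with $\varphi_n$ in place of the identity. All the sets lie in $E(\tau)$, whose $\nu_n$-mass is bounded.

Change $(t,q)$ by at most $\eta$ on the logarithmic scale. The undistorted sets then change by a $\nu_n$-mass that tends to zero uniformly as $n\to\infty$ and then $\eta\downarrow0$. For risk sets, and for a change of $t$ in failure sets, this follows from Assumption~\ref{a:lim}. For a change of $q$ in failure sets it follows from Lemma~\ref{lem:tie}, because $A^{\id}(t,1;q')=A^\varphi(t,1;q)$ with $\varphi_j(s)=sq_j/q_j'$. By \eqref{VC}, $f_0$ and $f_1$ are uniformly bounded in probability and asymptotically equicontinuous.

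\medskip
\textit{Step 3: the distorted sets.}
We claim that
\begin{align}
 \sup_{[\tau,1]\times K}\bigl(|\widehat f_0-f_0|+|\widehat f_1-f_1|\bigr)\toP0 . \label{ff}
\end{align}
On $\Omega_{n,M}$ both risk sets lie between the two orthants $\{U\wedge V\ge e^{\pm M/r_n}tq\}$. Their differences have uniformly vanishing $\nu_n$-mass and belong to a VC class. So \eqref{VC} proves the claim for $\widehat f_0$.

For $\widehat f_1$ we approximate the rescaled error by finitely many deterministic functions; see \citet{VW07} for related uses of tightness. Fix $\varepsilon\in(0,1)$. By Assumption~\ref{a:tight} there are $M$ and a finite grid in $[\tau/2,2L]$, containing the endpoints, with the following property. For large $n$, with probability at least $1-\varepsilon$, we have $r_n\|\ell_n\|\le M$ and each $r_n\ell_{j,n}$ oscillates by at most $\varepsilon/2$ between neighbouring grid points.

Let $\mathcal G$ be the finite set of vectors $g=(g_j)$ whose values at the grid points are multiples of $\varepsilon/2$ in $[-M-1,M+1]$, and which are linear in $\log s$ between grid points and constant outside the grid. On the event just described, some $g\in\mathcal G$ satisfies $|r_n\ell_{j,n}-g_j|\le\varepsilon$ on $[\tau/2,\infty)$ for all $j$.

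For $g\in\mathcal G$ put $\phi_j(s)=s\exp\{g_j(s)/r_n\}$. For large $n$ all these maps satisfy the conditions of Lemma~\ref{lem:tie}. Apply it with $z=\tau$ and $\eta=\varepsilon/r_n$. For the approximating $g$, omitting the arguments $(t,1;q)$,
\[
 |\bZ_n(A^{\varphi_n})-\bZ_n(A^\phi)|\le r_n\widehat\nu_n(B^\phi)+r_n\nu_n(B^\phi),
\]
and consequently
\[
 |\widehat f_1-f_1|\le2r_n\nu_n(B^\phi)+|\bZ_n(B^\phi)|+|\bZ_n(A^\phi\setminus A^{\id})|+|\bZ_n(A^{\id}\setminus A^\phi)| .
\]
The first term is at most $C_\tau(\varepsilon+\epsilon_n)$, where $C_\tau$ does not depend on $\varepsilon$ or $g$. For each fixed $g$, the other three terms are indexed by deterministic VC classes, whose members have $\nu_n$-mass $O(1/r_n)$ by Lemma~\ref{lem:tie}. By \eqref{VC} they vanish uniformly in probability. Since $\mathcal G$ is finite and $\varepsilon$ is arbitrary, \eqref{ff} follows.

\medskip
\textit{Step 4: the integrals over $(\tau,1]$.}
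By \eqref{D} and \eqref{parts},
\[
 \bD_n((\tau,1];q)=\int\widehat f_0\,d\widehat\rho_0-\int\widehat f_1\,d\widehat\rho_1,\qquad
 \bS_n((\tau,1];q)=\int f_0\,d\rho_0-\int f_1\,d\rho_1 .
\]
Here $\widehat\rho_0,\rho_0$ are positive measures on $(\tau,1]$ and $\widehat\rho_1,\rho_1$ are positive measures on $[\tau,1)$, given for $t\in(\tau,1]$ by
\begin{align*}
 \widehat\rho_0((\tau,t])&=\int_{(\tau,t]}\frac{d\widehat\mu}{Y\widehat Y},&
 \widehat\rho_1([\tau,t))&=\frac1{Y(t)},\\
 \rho_0((\tau,t])&=\int_{(\tau,t]}\frac{c_n(\one)}{c_n(sq)}\,d_s\frac{p_n(\one)}{p_n(sq)},&
 \rho_1([\tau,t))&=\frac1{H_n(tq)} .
\end{align*}
By Assumption~\ref{a:lim} and the Helly--Bray theorem, the two functions in the second line converge uniformly in $(t,q)$ to uniformly continuous limits.

The functions in the first line converge to the same limits, uniformly in probability. Indeed, $Y(t)$ and $\widehat Y(t)$ equal $H_n(tq)+o_\P(1)$. By Steps~2--3 and Lemma~\ref{lem:tie}, $\widehat\mu((\tau,t])=\nu_n(A^{\id}(\tau,t;q))+o_\P(1)$. Integration by parts against the bounded monotone function $H_n(tq)^{-2}$ gives the assertion.

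Suppose $f$ has modulus of continuity $\varpi$, and the distribution functions of two positive measures $\rho,\rho'$ on $[\tau,1]$ differ by at most $\zeta$. Approximating $f$ by a step function of mesh $\eta$ gives
\[
 \Bigl|\int f\,d(\rho-\rho')\Bigr|\le\varpi(\eta)\,(\rho+\rho')([\tau,1])+2\zeta(1+\eta^{-1})\|f\|_\infty .
\]
Applied to $\widehat\rho_i$ and $\rho_i$, together with Step~2 and \eqref{ff}, this shows that
\[
 \sup_{q\in K}|\bD_n((\tau,1];q)-\bS_n((\tau,1];q)|\toP0 .
\]
Applied to $\rho_i$ at two nearby directions, it shows that $\bS_n((\tau,1];\cdot)$ is asymptotically equicontinuous. With \eqref{red} and \eqref{low} we obtain \eqref{exp1}, and also the asymptotic equicontinuity of $\bS_n$ on $K$.

\medskip
\textit{Step 5: the Gaussian limit.}
The integrand and the integrator in \eqref{score} are independent processes with constant mean one. Hence $\bS_n(I;x)$ is centered, and by Fubini's theorem
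\[
 \E[\bS_n(I;x)\bS_n(I;y)]=\iint_{I^2}
 \frac{c_n(\one)c_n(ux\vee vy)}{c_n(ux)c_n(vy)}\;d_u\,d_v\frac{p_n(\one)p_n(ux\vee vy)}{p_n(ux)p_n(vy)} .
\]
On $I=(\tau,1]$ the integrator in \eqref{score} has variation at most $2\,\ind\{U>\tau x\}/p_n(x)$. The signed measure in the last display therefore has total variation at most
\[
 4p_n(\one)p_n(\tau x)/\{p_n(x)p_n(y)\}=O(1).
\]
Both ratios converge uniformly on $[\tau,1]^2$ to continuous functions. Thus the limiting integrator has bounded variation, and the double integral converges to the one in \eqref{Sigma}.

For $x=y$ the measure is carried by the diagonal, which gives $\operatorname{Var}\bS_n((0,v];x)\le1/H_n(vx)$. Use this with $v=\tau$ and $v=1$. Assumption~\ref{a:div} and the Cauchy--Schwarz inequality then show that the limit \eqref{Sigma} exists and equals $\lim_n\E[\bS_n(x)\bS_n(y)]$.

Each summand of $\bS_n(x)$ is bounded by $2/\{r_nH_n(x)\}\to0$. The Lindeberg theorem gives convergence of the finite-dimensional distributions. With Step~4, $\bS_n\leadsto\bS$ and $\bS$ has continuous paths.

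\medskip
\textit{Step 6: the endpoint.}
By \eqref{end}, $\log(q_j/\widehat q_j)=O_\P(1/r_n)$ uniformly. A second use of \eqref{end}, now with the equicontinuity in Assumption~\ref{a:tight}, gives
\[
 \log\widehat q_j=\log q_j-\ell_{j,n}(q_j)+o_\P(1/r_n)
\]
uniformly. Assumption~\ref{a:mod} at $v=1$ yields $F^\circ(e^\eta q)\ge(1-B\eta)F^\circ(q)$ on $K^+$. By monotonicity, $\log F^\circ$ is Lipschitz on $K^+$. Hence $\bM_n=O_\P(1)$ and, by Assumption~\ref{a:bias},
\[
 r_n\{\log p_n(\widehat q)-\log p_n(\one)-\log F^\circ(q)\}=\bM_n(q)+o_\P(1)
\]
uniformly on $K$. Add this to \eqref{exp1}, subtract the value at $q=\one$, and exponentiate to obtain \eqref{exp2}. Part (i) follows from the Lipschitz property. In part (ii), Taylor's formula gives $\bM_n(q)=\sum_jw_j(q)\,r_n\ell_{j,n}(q_j)+o_\P(1)$ uniformly, and the continuous mapping theorem applies.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

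Here $p_n(x)=c_n(x)=\prod_j\min\{1,(u_nx_j)^{-1}\}$, from which Assumptions~\ref{A} and~\ref{W} follow directly. Implied constants below do not depend on $\varepsilon\in(0,1)$.

Put $s_i=(5/4)e^{i\varepsilon/r_n}$, and consider the cells $S_i=(s_i,s_{i+1}]$ contained in $[5/4,7/4]$. Their number is of order $r_n/\varepsilon$. Call $S_i$ \emph{active} if exactly one observation has $U\wedge V\in S_i^2$, and this observation has indicators $(1,0)$ and $U_1<V_2$. The expected count in $S_i^2$ is of order $\varepsilon^2$, and an observation there has the required type with probability $1/8$. So the number of active cells has mean $\gtrsim\varepsilon r_n$.

Resampling one observation changes this number by at most two, and only if the old or the new value lies in $\bigcup_iS_i^2$. By the Efron--Stein inequality its variance is $\lesssim\varepsilon r_n$. Hence there are $\gtrsim\varepsilon r_n$ active cells with probability tending to one.

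Let $\varphi_{2,n}$ be the identity, and let $\varphi_{1,n}$ be the identity off the active cells. On an active cell, let $\varphi_{1,n}$ be a piecewise linear increasing bijection of the cell that moves $U_1$ of the distinguished observation above its $V_2$. Then $\|\ell_n\|\le\varepsilon/r_n$, and $\widehat p_n(\one)$ is unchanged.

The value $\widehat p_n(2,2)$ is the product limit in direction $\one$ at time two. In that direction the distortion keeps every reduced time in its cell. In an active cell it turns the distinguished failure into a censored time and changes no other indicator.

Let $y^-$ and $y^+$ count the reduced times above $s_i$ and $s_{i+1}$. By Bernstein's inequality and a union bound, with probability tending to one, $y^\pm$ are of order $r_n^2$ and $y^--y^+\lesssim\varepsilon r_n$ in every cell. Suppose an active cell contains $f\le y^--y^+$ failures before the distortion. Its contribution to minus the logarithm of the product limit is at least $f/y^-$ before and at most $(f-1)/y^+$ after. The decrease is at least
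\[
 \frac1{y^+}\Bigl\{1-\frac{f(y^--y^+)}{y^-}\Bigr\}=\frac{1-O(\varepsilon^2)}{y^+}\gtrsim r_n^{-2}
\]
for small $\varepsilon$. Summing over the active cells proves the displayed claim. Theorem~\ref{thm:main}(i) applies to $\widetilde F_n^\circ$, so this shift rules out both \eqref{exp2} and the limit $F^\circ\mathbb G$ for $\widehat F_n^\circ$.\qed

\section{Theory for the Kaplan--Meier standardization}\label{sec:KMproof}

\subsection{Verification of the conditions}

\begin{lemma}\label{lem:check}
Assumptions~\ref{k:cont} and~\ref{k:rv} imply Assumptions~\ref{A} and~\ref{a:div}. Together with Assumption~\ref{k:bias} they imply Assumption~\ref{W}.
\end{lemma}

\begin{proof}
Assumptions~\ref{a:cont} and~\ref{a:rate} are immediate. The next facts are standard; see also \citet[Section~2.1]{N26a}. The functions $\bar p(y\one)$ and $\bar c(y\one)$ are regularly varying, with indices $-\alpha$ and $-\beta$. Here $\beta\ge0$, and $\alpha\ge1$ because $\bar p(y\one)\le1/y$. The limits $F^\circ$ and $G^\circ$ are homogeneous of these orders, which gives Assumption~\ref{a:div}. Being homogeneous and monotone, they are continuous, and so the convergence of the monotone ratios is locally uniform. The ratio $\bar h(y\one/2)/\bar h(y\one)$ is bounded on $(0,\infty)$, which gives Assumption~\ref{a:doub}.

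Assumption~\ref{a:bias} holds in both cases of Assumption~\ref{k:bias}, so only Assumption~\ref{a:mod} remains. Put $y=vn/k$. The margins of $\bar p$ are standard Pareto, so for $q\in K^+$,
\[
 1-\frac{\bar p(e^\eta yq)}{\bar p(yq)}\le\frac{2d\eta\min(1,1/y)}{\bar p(2Ly\one)} .
\]
In case (a) the right-hand side is $\lesssim\eta$ for all $y$. In case (b) it is $\lesssim\eta$ for $y\le y_0$, for any fixed $y_0$. For $y\ge y_0$, with $y_0$ large, the left-hand side is $1-e^{-\alpha\eta}+O(a(y))$. On that range Potter's bounds give $H_n(v\one)\gtrsim v^{-1/2}$ and $a(y)\lesssim v^{-\gamma}a(n/k)$ for some $\gamma>0$. Take $b=2\gamma$ and $\epsilon_n=r_na(n/k)$.
\end{proof}

\begin{lemma}\label{lem:KM}
Under Assumptions~\ref{k:cont} and~\ref{k:rv}, Assumption~\ref{a:tight} holds, and
\[
 \sup_{0<s\le2L}|r_n\ell_{j,n}(s)+\bS_n(s\be_j)|=O_\P(1/r_n),\qquad
 \E\sup_{0<s\le2L}\bS_n(s\be_j)^2\le\frac4{H_n(2L\be_j)} .
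\]
\end{lemma}

\begin{proof}
We use the counting-process method, as in \citet{G83}. Both $\ell_{j,n}(s)$ and $\bS_n(s\be_j)$ vanish for $s\le k/n$, and all integrals below start at $k/n$. On $[k/n,2L]$ put
\[
 \kappa(s)=nh_n(s\be_j)=\frac ks\,c_n(s\be_j),\qquad \kappa_*=\kappa(2L)=r_n^2H_n(2L\be_j).
\]
Then $\kappa_*\ge r_n^2H_n(2L\one)\gtrsim r_n^2$. Also $s\kappa(s)\ge2L\kappa_*$, so that $\int^{2L}ds/\{s\kappa(s)\}\le1/\kappa_*$.

Let $\mathcal Y(s)$ be the number at risk and $\mathcal N(s)$ the number of failures in coordinate $j$, on the standardized scale. The hazard of $U_j$ is $ds/s$. Thus $M(s)=\mathcal N(s)-\int^s\mathcal Y(u)\,du/u$ is a martingale with predictable variation $\int^s\mathcal Y(u)\,du/u$, and
\[
 \bS_n(s\be_j)=-r_n\int^s\frac{dM}{\kappa}.
\]
Doob's inequality gives the second bound. The process $\mathcal Y(s+)/\kappa(s)$ is a martingale with mean one and variance at most $1/\kappa_*$. Hence $\sup|\mathcal Y/\kappa-1|=O_\P(\kappa_*^{-1/2})$.

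The telescoping argument of Lemma~\ref{lem:haz} gives, uniformly in $s$,
\[
 \ell_{j,n}(s)=\int^s\frac{d\mathcal N}{\mathcal Y}-\log\frac{ns}k+O_\P(1/\kappa_*)
 =\int^s\frac{\ind\{\mathcal Y>0\}}{\mathcal Y}\,dM+O_\P(1/\kappa_*).
\]
The difference between the last integral and $\int^sdM/\kappa$ is a martingale. Its predictable variation at $2L$ is
\[
 \int^{2L}\ind\{\mathcal Y>0\}\Bigl(1-\frac{\mathcal Y}\kappa\Bigr)^2\frac{du}{u\mathcal Y}=O_\P(\kappa_*^{-2}).
\]
By Lenglart's inequality this martingale is uniformly $O_\P(1/\kappa_*)$, which proves the first bound.

Finally, the martingale $s\mapsto\bS_n(s\be_j)$ has jumps at most $r_n/\kappa_*\to0$. Its predictable variation has derivative $r_n^2\mathcal Y/(s\kappa^2)$, which is bounded by a constant with probability tending to one. Square-integrable martingales that start at zero and have $C$-tight predictable variations and uniformly vanishing jumps are $C$-tight \citep[Theorem~VI.4.13 and Proposition~VI.3.26]{JS03}. With the first bound, this gives Assumption~\ref{a:tight}.
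\end{proof}

\subsection{Proof of Theorem~\ref{thm:KM}}

Lemmas~\ref{lem:check} and~\ref{lem:KM} verify the hypotheses of Theorems~\ref{thm:cons} and~\ref{thm:main}. If $j\notin J$, regular variation of $\bar h(y\one)$ gives $H_n(2L\be_j)\to\infty$. By Lemma~\ref{lem:KM}, $r_n\ell_{j,n}\to0$ uniformly in probability. Since $\bar h(y\one)/\bar h(y\be_j)\le y\,\bar p(y\one)$ for $y\ge1$, this proves (i).

Under Assumption~\ref{k:face}, homogeneity and monotonicity make the limits continuous, and the convergence locally uniform, on each of the open faces concerned. Step~5 of the proof of Theorem~\ref{thm:main} then applies unchanged to $x,y\in K\cup\{s\be_j:s\in[1,L],\,j\in J\}$. Lemma~\ref{lem:KM} supplies equicontinuity on the axes. Thus $\bS_n$ converges on the enlarged index set, and $r_n\ell_{j,n}$ converges jointly with it to $\mathbb L_j(s)=-\bS(s\be_j)$ for $j\in J$. Theorem~\ref{thm:main}(ii) gives (ii).

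For (iii) we may assume $J\ne\varnothing$, so that $\alpha=1$. Then $F^\circ$ is the survival function of a measure on $(0,\infty]^d$ that is homogeneous of order $-1$. Its polar decomposition with respect to the smallest coordinate gives
\[
 F^\circ(q)=\int\min_j(\theta_j/q_j)\,\pi(d\theta)
\]
for a probability measure $\pi$ on $\{\theta\in[1,\infty]^d:\min_j\theta_j=1\}$. So $F^\circ$ is concave in $(1/q_1,\ldots,1/q_d)$ and has all one-sided directional derivatives. As $F^\circ$ is locally Lipschitz, the difference quotients at a fixed $q$ converge uniformly over bounded sets of directions. The extended continuous mapping theorem, applied in \eqref{exp2}, gives (iii).\qed

\subsection{Proof of Proposition~\ref{prop:half}}

By \eqref{exp2} and Lemma~\ref{lem:KM}, uniformly on $K$,
\[
 r_n\{\widehat F_n^\circ-F^\circ\}=\sum_{i=1}^n\zeta_{n,i}+o_\P(1),\qquad
 \zeta_{n,i}=\frac{r_n}nF^\circ\{\xi_{n,i}-\xi_{n,i}(\one)\},
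\]
where $\xi_{n,i}(q)=\chi_{n,i}(q)-\sum_{j\in J}w_j(q)\chi_{n,i}(q_j\be_j)$. The summands are independent, centered and uniformly $O(1/r_n)$. Their sum has bounded variance and is asymptotically equicontinuous. Every subsequence has a further subsequence along which the covariances converge on a countable dense subset of $K$. Along it, the sum converges weakly to a centered Gaussian process $\mathbb B$. It suffices to argue along such a subsequence.

The preceding proofs apply to any sample size asymptotic to $cn$, $c>0$, with the same maps $\psi_{j,n}$. If $I$ is the random subset, the expansions for the half sample and the full sample give
\[
 r_n\{\widehat F_n^*-\widehat F_n^\circ\}=\sum_{i\in I}\zeta_{n,i}-\sum_{i\notin I}\zeta_{n,i}+o_\P(1).
\]
We now use two replicates, as in \citet{BK19}. Two independent subsets divide the sample into four groups of size $n/4+o_\P(n)$. Given the subsets, the four group sums are independent, and each converges weakly to $\mathbb B/2$. The two replicates combine these sums with the orthogonal signs $(1,1,-1,-1)$ and $(1,-1,1,-1)$. They therefore converge jointly to two independent copies of $\mathbb B$.

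The replicates are conditionally independent given the data. Hence the conditional expectation in the proposition has mean tending to $\E f(\mathbb B)$ and second moment tending to $\{\E f(\mathbb B)\}^2$. It converges in probability to $\E f(\mathbb B)$, which is also the limit of $\E f(r_n\{\widehat F_n^\circ-F^\circ\})$.\qed

\end{document}
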